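# Lower bounds for the entropic CoMirror algorithm with arbitrary stepsizes and a strongly convex constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the CoMirror algorithm, with the best possible stepsizes, can reach a feasible $\varepsilon$-optimal point on the simplex in $\mathbb R^n$. In the $l_1$ norm, the objective is 1-Lipschitz, and the constraint function is $L$-Lipschitz and 1-strongly convex with minimum at most $-\varepsilon^2$. For the $\sigma$-regularized entropy, $0\le\sigma\le1/n$, and the uniform starting point, the worst-case number of iterations has exact order
$$L^2\min\{\varepsilon^{-4}\ln n,\ \varepsilon^{-3}\ln(1/\sigma)\},$$
provided that $\varepsilon\le1/32$, $n\ge\varepsilon^{-2}$ and $L\ge400\ln n$. For given parameters, one instance gives the lower bound for all stepsizes, switching rules and averaging schemes. In this range, Mirror Descent with the plain entropy gains nothing from strong convexity, whereas regularizing the entropy can improve the exponent. We also show that the published $O(\varepsilon^{-2})$ estimate for CoMirror, whose constant is independent of the Slater margin, fails even in the Euclidean setting.

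*Keywords:* Convex optimization; Mirror Descent; Functional constraints; Strong convexity; Lower bounds

## 1. Introduction

We study the convex program
$$f_*=\min\{f(x): g(x)\le0,\ x\in X\},\tag{1.1}$$
where $X\subseteq\mathbb R^n$ is compact and convex and $g$ is strongly convex with respect to a norm $\|\cdot\|$. After rescaling $f$ and $g$, we assume that the subgradients returned by the oracle satisfy, for all $x,y\in X$,
$$\|f'(x)\|_*\le1,\qquad\|g'(x)\|_*\le L,\qquad g(y)\ge g(x)+\langle g'(x),y-x\rangle+\tfrac12\|y-x\|^2.$$
Let $\mathcal P(L,s)$ be the class of such problems with $g_*:=\min_Xg\le-s^2$. An *$\varepsilon$-solution* is a point $x\in X$ with $g(x)\le0$ and $f(x)\le f_*+\varepsilon$. Throughout,
$$0<\varepsilon\le s\le1\le L,\qquad\gamma=\varepsilon s.$$

Let $\omega$ be $\alpha$-strongly convex on $X$, with Bregman distance $B_\omega(u,x)=\omega(u)-\omega(x)-\langle\nabla\omega(x),u-x\rangle$. The CoMirror method of Beck, Ben-Tal, Guttmann-Beck and Tetruashvili [4] combines Mirror Descent (MD) [5,11] with Polyak's switching rule [13]. Box I states it with general step lengths $h_k$.

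> **Box I. CoMirror**
>
> For $k=0,1,2,\dots$, put $e_k=f'(x_k)$ if $g(x_k)\le0$ and $e_k=g'(x_k)$ otherwise. Then set
> $$x_{k+1}=\arg\min_{x\in X}\Big\{\frac{h_k}{\|e_k\|_*}\langle e_k,x\rangle+B_\omega(x,x_k)\Big\}.$$

Up to a shift of the index, the choice in [4] is $h_k=\sqrt{\Theta\alpha/(k+1)}$, where $\Theta=\max_{X\times X}B_\omega$. Besides the Euclidean setting, that paper considers the unit simplex $\Delta_n$ with the $l_1$ norm and
$$\omega_\sigma(x)=\sum_{i=1}^n(x_i+\sigma)\ln(x_i+\sigma).$$
Here $\sigma$ is small, and the plain entropy $\sigma=0$ is mentioned as an alternative.

Theorem 2.2 of [4] concerns a continuously differentiable, strongly convex, active constraint. In our normalization, it asserts that $O(\Theta L^2/(\alpha\varepsilon^2))$ iterations produce an $\varepsilon$-solution whenever $\varepsilon<\min\{\sqrt{-8g_*},1\}$. The implied constant is absolute, so strong convexity would remove all dependence on the Slater margin $-g_*$. However, the proof invokes an earlier estimate at accuracy $\varepsilon^2/8$, and therefore yields only $O(\Theta L^2/(\alpha\varepsilon^4))$. This raises the question of how far the exponent 4 can be lowered, by a better analysis or by better stepsizes.

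The known ways for MD to exploit strong convexity either change the method or add an assumption. One can restart with a recentered prox function, as in Juditsky and Nesterov [8] and, when both $f$ and $g$ are strongly convex, Bayandina et al. [3]. One can also assume a quadratic upper bound on $B_\omega$ [10], or strong convexity relative to $\omega$ [9].

The closest work without these devices is by Azizian, Iutzeler, Malick and Mertikopoulos [1,2]. They relate local last-iterate rates for Lipschitz vector fields to the growth of $B_\omega$ near a solution. Their results concern constant or polynomially decaying stepsizes, and the tightness examples of [2] use constant steps. The slow recovery of entropic methods from very small coordinates underlies lower bounds in online learning [12] and in games [7], and we use this idea as well. We know of no earlier bound showing that, for deterministic strongly convex minimization, a polynomial loss persists under every choice of stepsizes.

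In this paper we show that, from the uniform starting point, the answer on the simplex is governed by
$$\mathcal N_\sigma(\gamma)=\frac{L^2}{\gamma^2}\min\big\{\ln n,\ \sqrt\gamma\,\ln(1/\sigma)\big\},\qquad 0\le\sigma\le\frac1n,\tag{1.2}$$
where $\ln(1/0)=\infty$. Section 2 gives step lengths that need $O(\varepsilon^{-2}\ln n+\mathcal N_\sigma(\gamma))$ iterations. Section 3 contains the main result: if $\gamma\le2^{-10}$, $n\ge1/\gamma$ and $L\ge400\ln n$, then $\Omega(\mathcal N_\sigma(\gamma))$ iterations are necessary, even for stepsizes chosen with full knowledge of the instance.

For $s=\varepsilon$ the two bounds match. In this range the best achievable exponent of $1/\varepsilon$ is thus 4 for the plain entropy and 3 for $\sigma=1/n$, while recentering attains 2. Section 4 extends the lower bound to differentiable constraints, for deterministic stepsize rules. It also gives a Euclidean counterexample to [4, Theorem 2.2].

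## 2. Efficiency estimates

We use the standard one-step inequality (see [4, proof of Lemma 2.2], and [5] for the plain entropy): for every $u\in X$,
$$B_\omega(u,x_{k+1})\le B_\omega(u,x_k)-h_k\delta_k+\frac{h_k^2}{2\alpha},\qquad\delta_k=\frac{\langle e_k,x_k-u\rangle}{\|e_k\|_*}.\tag{2.1}$$

**Lemma 2.1.** *Every problem in $\mathcal P(L,s)$ has a point $u\in X$ with the following property. If $x_k$ is not an $\varepsilon$-solution, then $e_k\ne0$ and*
$$\delta_k\ge\frac\varepsilon2\ \text{ if }g(x_k)\le0,\qquad\delta_k\ge\frac{\gamma+\|x_k-u\|^2}{3L}\ \text{ if }g(x_k)>0.$$

**Proof.** Let $x^*$ solve (1.1), let $\tilde x$ minimize $g$ on $X$, and write $g_*=-\bar s^2$ with $\bar s\ge s$. Strong convexity gives $\|x^*-\tilde x\|\le\sqrt2\,\bar s$. Hence $u=x^*+\frac{\varepsilon}{3\bar s}(\tilde x-x^*)$ satisfies $f(u)\le f_*+\varepsilon/2$ and $g(u)\le-\gamma/3$.

In the first case, $\langle e_k,x_k-u\rangle\ge f(x_k)-f(u)\ge\varepsilon/2$. In the second, $\langle e_k,x_k-u\rangle\ge\gamma/3+\frac12\|x_k-u\|^2$. □

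### 2.1. A fixed prox function

As in [1], we bound the norm from below in terms of the Bregman distance and obtain a scalar recursion.

**Theorem 2.1.** *Suppose that $\alpha\le1$ and $B_\omega(\cdot,x_0)\le R_0$ on $X$. Let $\varphi\ge0$ be nondecreasing, 4-Lipschitz on $[0,R_0]$, and such that $\|u-x\|^2\ge\varphi(B_\omega(u,x))$ on $X$. Then there are predetermined $h_k$ for which CoMirror finds an $\varepsilon$-solution of every problem in $\mathcal P(L,s)$ within*
$$\frac{8R_0}{\alpha\varepsilon^2}+\frac{18L^2}{\alpha}\int_0^{R_0}\frac{dr}{(\gamma+\varphi(r))^2}$$
*iterations.*

**Proof.** Put $\psi(r)=\min\{\varepsilon/2,(\gamma+\varphi(r))/(3L)\}$. As long as $R_k\ge0$, set
$$h_k=\alpha\psi(R_k),\qquad R_{k+1}=R_k-\tfrac\alpha2\psi(R_k)^2.$$
Suppose that none of $x_0,\dots,x_{N-1}$ is an $\varepsilon$-solution. Let $r_k=B_\omega(u,x_k)$, with $u$ from Lemma 2.1. By (2.1),
$$r_{k+1}\le r_k-h_k\psi(r_k)+\frac{h_k^2}{2\alpha}.$$
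Since $h_k\le1/2$ and $\psi$ is $4/3$-Lipschitz, the map $r\mapsto r-h_k\psi(r)$ is nondecreasing on $[0,R_0]$. Induction gives $0\le r_k\le R_k$ for $k\le N$.

The integral of $\psi^{-2}$ over each $[R_{k+1},R_k]$ is at least $\alpha/2$. Therefore $N\le\frac2\alpha\int_0^{R_0}\psi^{-2}$, which implies the claim. □

**Corollary 2.1.** *With suitable predetermined step lengths, the following numbers of iterations suffice on $\mathcal P(L,s)$:*

*(a) $8\Theta/\varepsilon^2+9L^2/\gamma$ in the Euclidean setting;*

*(b) $32\varepsilon^{-2}\ln n+72\,\mathcal N_\sigma(\gamma)$ on $\Delta_n$, $n\ge3$, with $\omega_\sigma$, $0\le\sigma\le1/n$, and the uniform starting point.*

**Proof.** For (a), take $R_0=\Theta$ and $\varphi(r)=2r$.

For (b), we may take $\alpha=1/2$ and $R_0=2\ln n$. The choice $\varphi=0$ gives the first term of the minimum in (1.2). If $\sigma>0$, put $\Lambda=\ln(1+1/\sigma)$, so that $\ln n\le\Lambda\le2\ln(1/\sigma)$. Then
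$$B_\omega(u,x)\le\langle\nabla\omega(u)-\nabla\omega(x),u-x\rangle\le\Lambda\|u-x\|_1.$$
Thus $\varphi(r)=(r/\Lambda)^2$ is admissible. The corresponding integral is at most $\pi\Lambda/(4\gamma^{3/2})$, which gives the second term. □

### 2.2. Recentering

The following adaptation of the restart technique of [3,8] shows that the obstruction in Section 3 comes from the method and not from a lack of information.

**Proposition 2.1.** *On $\Delta_n$, $n\ge3$, CoMirror with restarts and recentered prox functions finds an $\varepsilon$-solution of every problem in $\mathcal P(L,s)$ in $O((\varepsilon^{-2}+L^2/\gamma)\ln n)$ iterations.*

**Proof.** Let $p=1+1/\ln n$ and $Q=\mathrm e^2\ln n$. The function $\frac Q2\|x-c\|_p^2$ is 1-strongly convex in the $l_1$ norm (cf. [6]). Suppose that $\|c-u\|_1\le R$, with $u$ from Lemma 2.1. Starting at $c$, use this prox function for
$$N=\lceil Q\max\{16R^2/\varepsilon^2,\ 576L^2/R^2\}\rceil$$
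steps of length $R\sqrt{Q/N}$. By (2.1), the mean of the $\delta_k$ is at most $\min\{\varepsilon/4,R^2/(24L)\}$.

If no $\varepsilon$-solution occurs, Lemma 2.1 shows that at least half of the iterates are infeasible. It also shows that the mean of $\gamma+\|x_k-u\|_1^2$ over these iterates is at most $R^2/4$. Their average is therefore within $R/2$ of $u$, and $(R/2)^2\ge\gamma$. We restart from this average with $R/2$. Summing the stage lengths, beginning with $R=2$, proves the bound. □

## 3. Lower bounds for arbitrary stepsizes

In this section $X=\Delta_n$, $\omega=\omega_\sigma$, $x_0$ is uniform, and
$$\gamma\le2^{-10},\qquad n\ge1/\gamma,\qquad L\ge400\ln n,\qquad0\le\sigma\le1/n.\tag{3.1}$$
The condition on $L$ is necessary up to its constant. Indeed, a uniform vector on $2^k$ coordinates is the midpoint of two uniform vectors on $2^{k-1}$ coordinates, each at distance 1 from it. At one of them $g$ is larger by at least $1/2$. Repeating this gives $L\ge\lfloor\log_2n\rfloor/4$.

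We allow every sequence of the form
$$x_{k+1}=\arg\min_{x\in\Delta_n}\{\langle\tau_kf'(x_k)+t_kg'(x_k),x\rangle+B_\omega(x,x_k)\},\qquad\tau_k,t_k\ge0.\tag{3.2}$$
This includes CoMirror with any stepsizes and any feasibility tolerance. It also includes MD on a Lagrangian with arbitrary nonnegative multipliers.

### 3.1. The hard instance

Every solution of our instance will have a certain coordinate $y_0$ at least $\sqrt\gamma$. A chain of further coordinates must be raised before $y_0$, and doing so drives $y_0$ close to zero. A steep ridge then limits the speed at which $y_0$ can recover: the gain from a long step across the ridge is lost on the way back.

Put
$$\rho=\sqrt\gamma,\qquad\mu=L/64,\qquad M=L/4=16\mu.$$
Let $J$ be the largest positive integer with $2^J\rho\le1/32$ and $3\cdot2^J\ln n\le\ln(1/\sigma)$, and let $J=0$ if there is none. In both cases $2^J\rho\le1/32$. Since $J+1$ violates one of the two conditions,
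$$2^J\rho\ln n\ge\tfrac1{64}\min\{\ln n,\ \rho\ln(1/\sigma)\}.\tag{3.3}$$
Moreover $2^J\le\sqrt n$, so $\mu\ge8\max\{J,1\}$.

Denote $J+1$ of the coordinates of $x$ by $y_0,\dots,y_J$. Divide the others into blocks $I_1,I_2,I_3$, each of size at least $n/4$, with $|I_1|=|I_2|$. Define
$$p_l=\sum_{i\in I_l}x_i,\qquad z=p_1-p_2,\qquad w=p_1+p_2-2p_3.$$
Let $a_j=(3\cdot2^j-1)\rho$. Then $a_0=2\rho$, $a_j=2a_{j-1}+\rho$, $a_j\le3/32$ and $\sum_ja_j\le3/16$. The chain is
$$C(y)=8(y_0-a_0)^2+\mu\sum_{j=1}^J\big[(y_j-a_j)^2+(2y_{j-1}-y_j+\rho)_+\big].$$
To obtain strong convexity inside the blocks, put $v_i=x_i+1/n$, let $\bar v_l$ be the mean of $v_i$ over $I_l$, and set
$$E(x)=\sum_{l=1}^3\sum_{i\in I_l}v_i\ln(v_i/\bar v_l)\ge0.$$
The instance is $f(x)=-w/2$ and
$$\begin{aligned}g(x)={}&4E(x)+4w^2+4z^2+C(y)+M|z|+\big(M|z|+128\rho(y_0-a_0)\big)_+\\&+24\mu\sum_{l=1}^3\big(\tfrac1{10}-p_l\big)_+-s^2.\end{aligned}\tag{3.4}$$
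The oracle differentiates (3.4) term by term. At the origin it assigns slope 1 to $|\cdot|$ and slope 0 to $(\cdot)_+$. Write $g=S+P$, where $P$ collects the terms containing $|\cdot|$ or $(\cdot)_+$.

**Lemma 3.1.** *The function $S$ is $\frac87$-strongly convex on $\Delta_n$, and $\max_{\Delta_n}\|\nabla S\|_\infty+\operatorname{Lip}(P)<L$. The problem belongs to $\mathcal P(L,s)$, with $g_*=-s^2$. Every $\varepsilon$-solution satisfies $y_0\ge\rho$.*

**Proof.** Take a direction $h$ with $\sum_ih_i=0$. Let $A$ and $Y$ be the $l_1$ norms of its block part and its $y$-part, and let $H_l=\sum_{I_l}h_i$. Double primes denote second derivatives along $h$.

We have $\sum_iv_i\le2$ and $\sum_{I_l}v_i\ge1/4$. By the Cauchy–Schwarz inequality,
$$E''=\sum_l\Big(\sum_{I_l}\frac{h_i^2}{v_i}-\frac{H_l^2}{\sum_{I_l}v_i}\Big)\ge\max\Big\{0,\ \frac{A^2}2-4\sum_lH_l^2\Big\}.$$
Also,
$$\sum_lH_l^2=\tfrac13\Big(\sum_lH_l\Big)^2+\tfrac12z(h)^2+\tfrac16w(h)^2,\qquad\Big|\sum_lH_l\Big|\le Y.$$
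Consequently,
$$\|h\|_1^2\le\tfrac32A^2+3Y^2\le3E''+6z(h)^2+2w(h)^2+7Y^2.$$
Since $\mu\ge8J$,
$$S''\ge4E''+8z(h)^2+8w(h)^2+8Y^2\ge\tfrac87\|h\|_1^2.$$

For $i\in I_l$ we have $\partial_iE=\ln(v_i/\bar v_l)$. Hence $\|\nabla S\|_\infty\le\max\{4\ln(n+1)+40,\,2\mu\}=2\mu$. Furthermore $\operatorname{Lip}(P)\le2M+24\mu=56\mu$, and $58\mu<L$. Clearly $\|f'\|_\infty=1$.

For $0\le w\le1/2$, consider the point that is constant on each block and has $y=a$, $z=0$ and this value of $w$. It satisfies $\min_lp_l\ge5/48>1/10$, so $g=4w^2-s^2$ there. All terms of (3.4) other than $-s^2$ are nonnegative. Thus $g_*=-s^2$, and the optimal value of $w$ is $s/2$.

An $\varepsilon$-solution has $w\ge s/2-2\varepsilon$, so $4w^2\ge s^2+4s(w-s/2)\ge s^2-8\gamma$. Feasibility then gives $8(y_0-2\rho)^2\le8\gamma$, whence $y_0\ge\rho$. □

Let $c_j$ be the $j$th component of the selected subgradient of $C$. Put
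$$\lambda_j=2^j(1-16\cdot2^j\rho)\in[2^{j-1},2^j].$$

**Lemma 3.2.** *On $\Delta_n$ we have $-2\mu\le c_j\le4\mu$ and $c_0\ge-32\rho$. If $1\le j\le J$ and $y_j<\rho$, then*
$$c_{j-1}>0\qquad\text{and}\qquad\sum_{i=0}^j\lambda_ic_i\ge0.$$
*If $J\ge1$ and $y_1<\rho$, then $c_0\ge\mu$.*

**Proof.** Let $\chi_j$ be the indicator of $2y_{j-1}-y_j+\rho>0$, and put $\chi_0=\chi_{J+1}=0$. Then
$$c_j=2\mu_j(y_j-a_j)+\mu(2\chi_{j+1}-\chi_j)\ge\mu(2\chi_{j+1}-\chi_j-2a_j),$$
where $\mu_0=8$ and $\mu_j=\mu$ for $j\ge1$. Since $y_j<\rho$ implies $\chi_j=1$, the bounds on individual components follow.

For the weighted sum, note that $2\lambda_{i-1}-\lambda_i=8\rho4^i$. If $\chi_j=1$, then
$$\frac1\mu\sum_{i=0}^j\lambda_ic_i\ge\sum_{i=1}^j\chi_i(2\lambda_{i-1}-\lambda_i)-2\sum_{i=0}^j\lambda_ia_i\ge8\rho4^j-6\rho\sum_{i=0}^j4^i\ge0.\qquad\square$$

### 3.2. The iteration in logarithmic coordinates

Let $x^+$ be obtained from $x$ by (3.2), with $e=\tau f'(x)+tg'(x)$. The optimality conditions give a scalar $\theta$ such that
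$$\ln(x_i^+ +\sigma)=\max\{\ln\sigma,\ \ln(x_i+\sigma)-e_i+\theta\}\quad\text{for all }i.\tag{3.5}$$
If $x$ is constant on each block, then $\nabla E(x)=0$ and $e$ is constant on each block. Hence all iterates are constant on each block.

Let $\xi_l$ be the value of $\ln(x_i+\sigma)$ on $I_l$. For $0\le\nu\le2/3$, define
$$\bar\xi=\frac{\xi_1+\xi_2+\xi_3}3,\qquad\zeta=\frac{\xi_1-\xi_2}2,\qquad q_j=\ln(y_j+\sigma)-\bar\xi,\qquad V_j^\nu=q_j-\nu|\zeta|.$$
At $x_0$ we have $q_j=\zeta=0$.

The quantity $\bar\xi+\nu|\zeta|$ is the maximum of two convex combinations of $\xi_1,\xi_2,\xi_3$. In particular, it is at most $\max_l\xi_l\le\ln(5/n)$. Since $n\rho\ge\sqrt n$ and $n\ge2^{10}$,
$$y_j\ge\rho\quad\Longrightarrow\quad q_j\ge V_j^\nu\ge\ln(n\rho/5)\ge D:=\tfrac14\ln n.\tag{3.6}$$
Call an iterate *balanced* if $\min_lp_l\ge1/10$. Since $|I_1|=|I_2|$, a balanced iterate satisfies
$$|\zeta|\le5|z|\le5,\qquad q_j\le\ln(20n).\tag{3.7}$$

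Let $b_j$ be the $y_j$-component of $g'(x)$ minus the mean of its three block values. Let $\beta$ be half the difference between its values on $I_1$ and $I_2$. The corresponding quantities for $f'$ are all zero.

Write $\pi_l$ for the indicator of $p_l<1/10$, and $\chi$ for the indicator of $M|z|+128\rho(y_0-a_0)>0$. From (3.4),
$$b_j=c_j+8\mu(\pi_1+\pi_2+\pi_3)+128\rho\,\chi\,\mathbf 1_{\{j=0\}},\tag{3.8}$$
$$\beta=8z+(1+\chi)M\operatorname{sgn}z+12\mu(\pi_2-\pi_1),$$
where $\operatorname{sgn}0=1$. The nonzero terms of $\beta$ have a common sign, so $M\le|\beta|\le3M$.

**Lemma 3.3.** *Suppose that $y_j^+>0$. Then $q_j^+\le q_j-tb_j$. Moreover, for every $t\ge0$:*

*(a) if $b_j\ge-\nu M$, then $(V_j^\nu)^+\le V_j^\nu+2\nu|\zeta|$;*

*(b) if $b_j\ge3\nu M$, then $(V_j^\nu)^+\le V_j^\nu$.*

**Proof.** For the coordinate $y_j$, the maximum in (3.5) is attained by its second argument. The function $V_j^\nu$ is nonincreasing in each $\xi_l$ and is unchanged by a common shift of all logarithms. Therefore
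$$(V_j^\nu)^+\le q_j-tb_j-\nu|\zeta-t\beta|.$$
The first claim is the case $\nu=0$. For (a), use $|\zeta-t\beta|\ge tM-|\zeta|$. For (b), use $|\zeta-t\beta|\ge|\zeta|-3tM$. □

The next lemma treats a vanishing coordinate, which can occur only when $\sigma>0$. Put
$$K=\max\{0,\ \tfrac13\ln(1/\sigma)-\ln n\}\in[0,\infty].$$

**Lemma 3.4.** *At every iterate with $y_j=0$ we have $q_j\le-K$. Consequently, every step satisfies*
$$q_j^+\le\max\{-K,\ q_j-tc_j\}.\tag{3.9}$$

**Proof.** Let $\sigma>0$. Since $\xi_l\ge\ln\sigma$, the equality $y_j=0$ implies $q_j\le0$.

Take $\nu=1/8$, so that $\nu M=2\mu$. We claim that $V_j^\nu\le2\ln n$ for every $j$ at every iterate. This holds at $x_0$ and whenever $y_j=0$. Consider a step with $y_j^+>0$.

- If $x$ is balanced, then $b_j\ge-2\mu$. Lemma 3.3(a) and (3.7) give $(V_j^\nu)^+\le\ln(20n)+5/8\le2\ln n$.
- If $x$ is not balanced, then $b_j\ge6\mu$. Lemma 3.3(b) shows that $V_j^\nu$ does not increase.

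The claim follows by induction.

It implies that $\ln(y_j+\sigma)\le\max_l\xi_l+2\ln n$ for all $j$. Some coordinate of the iterate is at least $1/n$, so $\max_l\xi_l\ge-3\ln n$. Hence $\bar\xi\ge\frac23\ln\sigma-\ln n$, and $y_j=0$ implies $q_j\le\frac13\ln\sigma+\ln n$. This proves the first assertion.

Inequality (3.9), including the case $\sigma=0$, now follows from Lemma 3.3 and $b_j\ge c_j$. □

### 3.3. The lower bound

Let $T_j$ be the first index $k$ at which $y_j\ge\rho$, with $T_j=\infty$ if there is none. We write $q_j(k)$ for the value of $q_j$ at $x_k$. The following lemma describes the effect of the chain.

**Lemma 3.5.** *If $J\ge1$ and $T_0<\infty$, then $T_J<\dots<T_1<T_0$ and $q_0(T_1)\le-2^{J-1}D$.*

**Proof.** Let $j\ge1$. For $k<T_j$, Lemma 3.2 gives $c_{j-1}>0$. By (3.9), $q_{j-1}(k)\le0$ for all $k\le T_j$. Together with (3.6), this proves the ordering.

The definition of $J$ gives
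$$K\ge(2^J-1)\ln n\ge4\cdot2^{J-1}D.\tag{3.10}$$
Let $\bar t=\sum_{k<T_1}t_k$.

*Case 1: $4\mu\bar t>K$.* Before time $T_1$ we have $c_0\ge\mu$. Hence (3.9) yields
$$q_0(T_1)\le\max\{-K,-\mu\bar t\}\le-K/4,$$
and (3.10) applies.

*Case 2: $4\mu\bar t\le K$.* Define $\hat q_j(k)=-\sum_{i<k}t_ic_j(x_i)$. Since $c_j\le4\mu$, we have $\hat q_j(k)\ge-K$ for $k\le T_1$. Induction using (3.9) gives $q_j(k)\le\hat q_j(k)$ for these $k$.

Put $\Phi_j(k)=\sum_{i=0}^j\lambda_i\hat q_i(k)$. For $j\ge1$, Lemma 3.2 shows that $\Phi_j$ is nonincreasing on $\{0,\dots,T_j\}$. By (3.6), $\hat q_j(T_j)\ge D$, so
$$\Phi_{j-1}(T_j)\le\Phi_j(T_j)-\lambda_jD.$$
Start from $\Phi_J(0)=0$ and apply these two facts for $j=J,\dots,1$. This gives
$$\lambda_0\hat q_0(T_1)=\Phi_0(T_1)\le-D\sum_{j=1}^J\lambda_j\le-2^{J-1}D.$$
Since $0<\lambda_0\le1$, the result follows. □

We can now prove the main result.

**Theorem 3.1.** *Assume (3.1). For the problem (3.4) and every sequence of the form (3.2) started at the uniform point, the convex hull of*
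$$\{x_k: k<2^{-30}\mathcal N_\sigma(\gamma)\}$$
*lies in $\{y_0<\rho\}$. In particular, it contains no $\varepsilon$-solution.*

**Proof.** By Lemma 3.1, it suffices to show that $T_0\ge2^{-30}\mathcal N_\sigma(\gamma)$. We may assume $T_0<\infty$. Take $\nu=32\rho/M$ and $V=V_0^\nu$.

Consider a step with $y_0^+>0$. If $\chi=1$ or $x$ is not balanced, then (3.8) gives $b_0\ge96\rho=3\nu M$. By Lemma 3.3(b), $V^+\le V$.

Otherwise $x$ is balanced and $M|z|\le128\rho a_0=256\rho^2$. By (3.7), $|\zeta|\le1280\rho^2/M$. Since $b_0\ge-32\rho=-\nu M$, Lemma 3.3(a) gives
$$V^+-V\le2\nu|\zeta|\le\eta:=2^{21}\rho^3/L^2.$$
Together with Lemma 3.4, this shows that every step, whatever its length, satisfies
$$V^+\le\max\{-K,\ V+\eta\}.\tag{3.11}$$

By (3.6), $V\ge D$ at time $T_0$. If $J=0$, then (3.11) and the initial value $V=0$ give $T_0\ge D/\eta$. If $J\ge1$, then Lemma 3.5, (3.10) and (3.11) give $V\le-2^{J-1}D+(k-T_1)\eta$ at each time $k\ge T_1$. In both cases,
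$$T_0\ge\frac{2^{J-1}D}{\eta}=2^{-24}\,\frac{L^2}{\gamma^2}\,2^J\rho\ln n.$$
Inequality (3.3) completes the proof. □

**Corollary 3.1.** *Assume (3.1) and use the uniform starting point. With optimally chosen stepsizes, each of the following worst-case iteration counts lies between two positive absolute multiples of $\mathcal N_\sigma(\gamma)$:*

*(a) the count for CoMirror to find an $\varepsilon$-solution on $\mathcal P(L,\varepsilon)$, where $\gamma=\varepsilon^2$;*

*(b) the count for MD to minimize, to accuracy $\gamma$, a function on $\Delta_n$ that is $L$-Lipschitz and 1-strongly convex in the $l_1$ norm.*

**Proof.** Since $\gamma^{-1}\ln n\le\mathcal N_\sigma(\gamma)$, part (a) follows from Corollary 2.1 and Theorem 3.1.

For the upper bound in (b), apply (a) with objective zero and constraint function $g-g_*-\gamma$. Until the first feasible point, CoMirror is MD applied to $g$. For the lower bound, take $\tau_k=0$ in Theorem 3.1. For (3.4), the inequality $y_0<\rho$ implies $g-g_*>8\gamma$. □

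For $\sigma=0$, the count in (b) is $L^2\gamma^{-2}\ln n$. This is the classical estimate [5] for functions that are merely convex. For $\sigma=1/n$ it is $L^2\gamma^{-3/2}\ln n$.

## 4. Application to differentiable constraints

Theorem 2.2 of [4] assumes that $g$ is continuously differentiable and that the constraint is active. We show that neither assumption helps. The tool is the standard regularized maximum.

**Lemma 4.1.** *Let the norm be $l_1$ or $l_2$, and consider a problem in $\mathcal P(L,s)$ with $g=S+P$ and $g'=\nabla S+P'$. Assume that:*

- *$S$ is $C^1$ near $X$ and strongly convex on $X$ with modulus greater than 1;*
- *$P$ is convex and piecewise linear on $\mathbb R^n$, and $P'$ is a selection of its subgradients;*
- *$\max_X\|\nabla S\|_*+\operatorname{Lip}(P)<L$;*
- *$f$ is linear, and $g>0$ at every minimizer of $f$ over $X$.*

*Let $F\subseteq X$ be finite, and let $Z\subseteq X$ be a compact set containing no $\varepsilon$-solution. Then there is a $C^1$ function $\hat g$ with $\hat g=g$ and $\nabla\hat g=g'$ on $F$, such that $(f,\hat g)\in\mathcal P(L,s)$, its constraint is active at the optimum, and $Z$ contains none of its $\varepsilon$-solutions.*

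**Proof.** Add to $F$ an optimal solution and a minimizer of $g$. Fix small $\delta,\kappa>0$. By mollifying $P$ and subtracting a constant, choose a smooth convex $P_0$ with $P-\delta\le P_0<P$ and $\operatorname{Lip}(P_0)\le\operatorname{Lip}(P)$. For $v\in F$, put
$$P_v(x)=P(v)+\langle P'(v),x-v\rangle-\tfrac\kappa2\|x-v\|_2^2.$$
At $v$, the function $P_v$ is strictly larger than $P_0$ and than every other $P_{v'}$.

Let $\mathrm{mx}$ be the convolution of the maximum function on $\mathbb R^{|F|+1}$ with a smooth, even probability density of small support. It is smooth and convex, it dominates the maximum, and its gradient is a probability vector. Define
$$\hat P=\mathrm{mx}\big(P_0,(P_v)_{v\in F}\big),\qquad\hat g=S+\hat P.$$
If the support is small enough, $\hat P=P_v$ near each $v\in F$. This gives the required values and gradients.

The function $\hat P+\frac\kappa2\|\cdot\|_2^2$ is obtained by applying $\mathrm{mx}$ to convex functions, so it is convex. Also, $\|\nabla\hat P\|_*\le\operatorname{Lip}(P)+O(\kappa)$ on $X$. For small $\kappa$, the new problem therefore belongs to $\mathcal P(L,s)$. Its optimal value is at most $f_*$.

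Finally, $\hat g\ge g-\delta$. The function $g$ is positive on the compact sets $\{x\in Z:f(x)\le f_*+\varepsilon\}$ and $\arg\min_Xf$. For small $\delta$, so is $\hat g$. The first positivity excludes $\varepsilon$-solutions in $Z$, and the second forces the constraint to be active. □

### 4.1. Example I: the simplex

A *deterministic rule* chooses $\tau_k,t_k$ in (3.2) from the parameters of the class and from the values and subgradients of $f$ and $g$ at $x_0,\dots,x_k$.

**Corollary 4.1.** *Assume (3.1) and use the uniform starting point. For every deterministic rule, there is a problem in $\mathcal P(L,s)$ with a linear objective and an active $C^1$ constraint for which the convex hull of $\{x_k:k<2^{-30}\mathcal N_\sigma(\gamma)\}$ contains no $\varepsilon$-solution.*

**Proof.** Run the rule on (3.4). Let $F$ be the set of these iterates and $Z$ its convex hull. Minimizers of $f$ over $\Delta_n$ have $w=1$, hence $g\ge3$. By Lemma 3.1 and Theorem 3.1, Lemma 4.1 applies. The rule generates the same iterates on the new problem. □

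### 4.2. Example II: the Euclidean setting

In the Euclidean setting, Corollary 2.1(a) attains exponent 2 with suitable step lengths. The step lengths of [4] do not. Our example adapts the classical maximum-of-coordinates function [11].

**Proposition 4.1.** *Let $s\le1/2$, $L\ge16$ and $1\le N<L^2/(256\gamma^2)$. There is a Euclidean problem in $\mathcal P(L,s)$, of dimension $N+3$, with $\Theta=4$, a linear objective and an active $C^1$ constraint, together with a starting point, such that CoMirror with $h_k=\sqrt{\Theta/(k+1)}$ has no $\varepsilon$-solution among $x_0,\dots,x_N$.*

**Proof.** Let $X=[-1,1]\times\{v\in\mathbb R^{N+2}:\|v\|_2\le1\}$ and $M=L/2$. Put
$$f(w,v)=-w,\qquad g(w,v)=w^2+\|v\|_2^2+M\max\{0,-v_1,\dots,-v_{N+2}\}-s^2.$$
Every $\varepsilon$-solution has $\|v\|_2^2\le s^2-(s-\varepsilon)^2\le2\gamma$.

Start at $(0,\mathbf 1_1)$, where $\mathbf 1_i$ is the $i$th unit vector. When $v\ge0$ has first zero entry $i$, let the oracle return $g'=(2w,\,2v-M\mathbf 1_i)$.

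Objective steps leave $v$ unchanged. A constraint step replaces $v$ by the projection of $(1-2t)v+tM\mathbf 1_i$ onto the unit ball, where
$$\frac2{L\sqrt{k+1}}\le t=\frac{h_k}{\|e_k\|_2}\le\frac2M\le\frac14.$$
Thus $v$ stays nonnegative and gains at most one nonzero entry per step. Moreover,
$$\|v^+\|_2^2\ge\min\{1,\ (1-4t)\|v\|_2^2+t^2M^2\}\ge\min\{\|v\|_2^2,\ tM^2/4\}.$$
Hence all of $x_0,\dots,x_N$ satisfy $\|v\|_2^2\ge\min\{1,L/(8\sqrt N)\}>2\gamma$. Now apply Lemma 4.1 with $F=Z=\{x_0,\dots,x_N\}$. □

With $s=\varepsilon$ and $L=16$, these problems satisfy all hypotheses of [4, Theorem 2.2] and require order $\varepsilon^{-4}$ iterations. That theorem is therefore false as stated, and the exponent 4 given by its proof is sharp. The examples depend on $\varepsilon$, so they do not contradict $O(\varepsilon^{-2})$ estimates whose constants depend on $g_*$.
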